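# RATE LIMITS FOR GRADIENT BASED BANDWIDTH SELECTORS THAT COMPARE KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient based cross-validation tunes a local-linear slope by minimizing its squared distance from a second gradient estimator with the same bandwidths. We ask how well this can work under the best choice of second estimator, allowing any finite collection built from compactly supported, piecewise Hölder kernels. The setting is a uniform design in $d$ dimensions with Gaussian errors and a periodic regression function of smoothness $s$. Let $r_s=2(s-1)/(2s+d)$ be the minimax exponent for squared gradient error. For $1<s\le4$, the best exponent such selectors guarantee over a Hölder ball tends to $r_s^2$ as the search range widens. For $1<s<3$ and a wide range, one fixed function holds every such selector that has the usual rate on trigonometric polynomials to the exponent $r_s^2/r_3$ along a subsequence. This exponent is also sharp, and for $d\ge2$ it is worse than that of a bandwidth which ignores the data. A reweighted criterion comes arbitrarily close to $r_s$ for all $1<s\le3$.

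## 1. Overview

Marginal effects are often the purpose of a nonparametric regression, and they call for their own bandwidths. Ordinary cross-validation checks a fitted value against an observed response, but nothing observed plays that role for a gradient. The classical remedies use difference quotients (Rice 1986, Müller, Stadtmüller & Schmitt 1987) or estimate the unknown terms of the risk (Fan & Gijbels 1995, Ruppert 1997).

Henderson, Li, Parmeter & Yao (n.d.), hereafter HLPY, offer a simpler remedy. Their gradient based cross-validation (GBCV) minimizes the distance between the local-linear slope and the derivative of the local-constant fit. Both use the same bandwidths, so no pilot is needed. For a regression function with four derivatives they obtain bandwidths of order $n^{-1/(d+6)}$, which give squared error of order $n^{-4/(d+6)}$. The journal version (Henderson, Li, Parmeter & Yao 2015) compares with a local-cubic slope instead and rescales the minimizer by a known constant. For a fixed smooth function with nondegenerate bias, this is asymptotically equivalent to the oracle choice.

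Since one change of comparison estimator helped, others might remove two remaining restrictions. The guarantee concerns one function at a time, and it concerns only functions so smooth that the order of the best bandwidth is known beforehand.

Related rules appear elsewhere. The double kernel method of Devroye (1989) compares two density estimators at one bandwidth, and the quasi-optimality rule for inverse problems compares two regularized solutions. Bakushinskii (1984) showed that rules which ignore the noise level fail under adversarial noise. With Gaussian noise and a suitable Gaussian prior, quasi-optimality is rate optimal on average (Bauer & Reiß 2008).

The closest worst-case results are those of Kindermann & Neubauer (2008), Neubauer (2008) and Kindermann & Raik (2018). For particular rules and a fixed solution, they prove upper bounds in which the optimal exponent is multiplied by the ratio of the actual smoothness to the saturation smoothness. The analogue here would be $r_s(s-1)/2$, where

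$$r_s=\frac{2(s-1)}{2s+d}$$

is the minimax exponent of Stone (1982). To our knowledge, the best exponent over all comparison kernels has not been determined, and no lower bound over them is available.

We determine it for a uniform design, Gaussian errors, periodic regression functions and compactly supported, piecewise Hölder kernels. Suppose that the search extends up to bandwidths $n^{-a}$, with $a$ small as in HLPY.

First, for $1<s\le4$ the best exponent attainable uniformly over a Hölder ball of order $s$ tends to $r_s^2$ as $a\downarrow0$. Under HLPY's four derivatives this is $36/(d+8)^2$, which is below their $4/(d+6)$ in every dimension.

Second, for $1<s<3$ the failure occurs at a single function, along a subsequence of sample sizes. Among selectors that have HLPY's rate on trigonometric polynomials, the best exponent is $r_s^2/r_3$. This is larger than $r_s(s-1)/2$. For $d\ge2$, however, it is smaller than the exponent obtained by setting every bandwidth equal to $n^{-1/(d+6)}$.

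These bounds concern a class of procedures. Adaptation by other means is well known, for instance by comparing many bandwidths with a variance penalty (Goldenshluger & Lepski 2011). Our third result shows that a smaller change suffices in our model: a rough comparison kernel, together with a weight on the criterion, comes arbitrarily close to $r_s$ for all $1<s\le3$.

Section 2 defines the class and states the results. Section 3 compares the exponents numerically, and Section 4 concludes. Appendix A proves the results, using two technical lemmas from Appendix B.

## 2. Comparison Criteria and Their Asymptotic Behavior

### 2.1. Informal Discussion and an Illustrative Example

Consider the model

$$y_j=g(x_j)+u_j,\qquad j=1,\dots,n,$$

with gradient $\beta=\nabla g$. The distance between two estimators of $\beta$ reveals only the part of the bias that they do not share.

For example, let $d=2$ and $g(x)=x_1^2x_2^2$, with a uniform design. The local-linear slope has bias of order $h^2$, all of which comes from mixed third derivatives. The local-constant derivative has the same bias. HLPY's criterion therefore sees only variance and moves toward the top of the search range (Proposition 2.1).

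The local-cubic comparison repairs this example, but a second kind of shared bias cannot be repaired. Every kernel estimator smooths away oscillations much faster than $1/h$. If these are spread evenly over many frequencies, Parseval's identity shows that they enter the criterion as extra noise would, whatever the kernel. The criterion then responds by smoothing more. Our lower bounds measure how much signal can be hidden in this way.

### 2.2. The Class of Criteria

For $h=(h_1,\dots,h_d)$ write $|h|=\max_th_t$ and $\Pi h=\prod_th_t$. Products and quotients of vectors are coordinatewise, and $v_{ji}=(x_j-x_i)/h$. Let $\hat\beta_{-i}$ be the leave-one-out local-linear slope at $x_i$, with product kernel $W(v)=\prod_tw(v_t)$. The loss is HLPY's infeasible criterion

$$L(h)=\frac1n\sum_{i=1}^n\|\hat\beta_{-i}-\beta(x_i)\|^2M(x_i),\tag{1}$$

where $M$ is a trimming function.

A *window* is a finite sum of functions, each Hölder continuous on a closed cube centered at the origin and zero outside it. Given a vector $A$ of windows, form the local moments

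$$S_i=\frac1{n\Pi h}\sum_{j\ne i}A(v_{ji}),\qquad T_i=\frac1{n\Pi h}\sum_{j\ne i}A(v_{ji})y_j.$$

Our design density will be the constant $f=3^{-d}$, so $S_i$ approaches $\bar S=f\int A$.

A *kernel gradient estimator* has coordinates

$$\tilde\beta_{-i,t}=h_t^{-1}\Phi_t(S_i)^TT_i,\qquad t=1,\dots,d,\tag{2}$$

where $\Phi_t$ is measurable and is Lipschitz near $\bar S$. Neither $A$ nor $\Phi_t$ depends on $n$. Its equivalent kernels $K_t=f\,\Phi_t(\bar S)^TA$ must satisfy the consistency conditions $\int K_t=0$ and $\int v_{t'}K_t=1\{t'=t\}$.

This form covers local-polynomial slopes of any degree and derivatives of local-constant fits. It allows higher-order kernels, asymmetric kernels and fixed multiples of $h$. The local-linear slope has $K_t=v_tW/\mu_2$, where $\mu_j=\int v^jw(v)\,dv$.

A *comparison criterion* is

$$C(h)=\sum_{l=1}^N\frac1n\sum_{i=1}^n\|\hat\beta_{-i}-\tilde\beta^{(l)}_{-i}\|^2M(x_i),\tag{3}$$

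where the $\tilde\beta^{(l)}$ are kernel gradient estimators and each $D_{lt}=v_tW/\mu_2-K^{(l)}_t$ is nonzero in $L^2$. A *comparison selector* takes a measurable $\hat h$ that minimizes $C$ over a range $H_n$, to within $1/n$, and multiplies it by a constant $\lambda>0$. Its loss is $\hat L=L(\lambda\hat h)$.

HLPY's criterion (19) has the form (3). In their notation, the normal equations give $\hat A_{1i}=A_{2i}(\hat\delta_{-i}-\tilde\delta_{-i})$, where $\tilde\delta_{-i}$ stacks the local-constant fit and its gradient. The resulting kernels are

$$D_t(v)=\Delta(v_t)\prod_{t'\ne t}w(v_{t'}),\qquad \Delta(v)=w'(v)+vw(v)/\mu_2.\tag{4}$$

Whenever we discuss this criterion, we also assume that $w$ is continuous on $\mathbb R$ and that $w'$ is Hölder on $[-1,1]$. The Epanechnikov and biweight kernels qualify. We have $\Delta\ne0$, because only a Gaussian density solves $\Delta=0$.

### 2.3. Theoretical Properties

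The following assumptions are in force throughout.

**Assumption 2.1.** The $x_j$ are i.i.d. uniform on $[-1,2]^d$. The $u_j$ are i.i.d. $N(0,1)$ and independent of the $x_j$. The function $M$ is the indicator of $[0,1]^d$.

**Assumption 2.2.** The kernel $w$ is an even probability density, Hölder continuous on $[-1,1]$ and zero elsewhere.

**Assumption 2.3.** $H_n=[n^{-1/(d+\delta_1)},\,n^{-a}]^d$, where $0<\delta_1\le2$ and $0<a<1/(d+6)$.

Assumption 2.1 is a special case of HLPY's conditions on the design and errors. Assumption 2.3 is their range, in which $a=1/(d+6+\delta_2)$ with $\delta_2$ large.

Let $\mathcal C^s$ be the Hölder space of order $s$ of functions with period one in each coordinate. For integer $s$ this means $s$ continuous derivatives. Let $\mathcal G_s$ be its unit ball. We call a selector *rate-correct* if $\hat L=O_p(n^{-r_3+\epsilon})$ for every trigonometric polynomial $g$ and every $\epsilon>0$. Since $r_3=4/(d+6)$, this is a weak form of HLPY's conclusion.

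We first record how the two existing selectors behave.

**Proposition 2.1.** *(i) For each fixed $g\in\mathcal C^3$ and $\epsilon>0$, the local-cubic selector has $\hat L=O_p(n^{-r_3+\epsilon})$. So does the local-constant selector if $\mu_4\ne3\mu_2^2$. In particular, these selectors are rate-correct.*

*(ii) Let $d\ge2$ and $g(x)=\prod_tx_t^2$. The local-constant selector has $\hat h_t=n^{-a+o_p(1)}$ for all $t$ and $\hat L=n^{-4a+o_p(1)}$, whereas $\inf_{H_n}L=n^{-r_3+o_p(1)}$.*

Part (ii) shows that HLPY's Theorem 2.2(ii) needs a nondegeneracy condition on the criterion itself. Nondegeneracy of the local-linear bias is not enough.

Our main results involve the exponent

$$\rho(s,a)=r_s\{r_s+(d+2)a\}.\tag{5}$$

It is strictly less than $r_s$ when $a<1/(2s+d)$, which Assumption 2.3 ensures for $s\le3$.

**Theorem 2.1.** *Let $s>1$, $a<1/(2s+d)$ and $\epsilon>0$.*

*(i) Every comparison selector satisfies*

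$$\sup_{g\in\mathcal G_s}P_g\big(\hat L>n^{-\rho(s,a)-\epsilon}\big)\to1.$$

*(ii) If $s\le3$, there is a comparison selector, not depending on $s$, for which*

$$\sup_{g\in\mathcal G_s}P_g\big(\hat L>n^{-\rho(s,a)+\epsilon}\big)\to0.$$

*If $3<s\le4$, another comparison selector satisfies this with $\min\{\rho(s,a),2r_s/3\}$ in place of $\rho(s,a)$.*

Because $r_s\le2/3$ for $s\le4$, the lower and upper exponents both tend to $r_s^2$ as $a\downarrow0$, for every $1<s\le4$. At $s=4$, part (i) shows that no comparison selector has HLPY's rate uniformly over $\mathcal G_4$ once

$$a<\frac{2(d+5)}{3(d+6)(d+8)}.$$

The unfavorable function in Theorem 2.1 changes with $n$. Below three derivatives it can be held fixed.

**Theorem 2.2.** *Let $1<s<3$ and $a_s=\max\{a,r_s/4\}$.*

*(i) There is a function $g^*\in\mathcal C^s$, depending only on $s$ and $d$, with the following property. For each $\epsilon>0$ there is a sequence of sample sizes along which every rate-correct comparison selector satisfies*

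$$P_{g^*}\big(\hat L>n^{-\rho(s,a_s)-\epsilon}\big)\to1.$$

*The same holds at $G_0+cg^*$ for every trigonometric polynomial $G_0$ and every $c\ne0$.*

*(ii) For each $\epsilon>0$ there is a rate-correct comparison selector, not depending on $s$, such that $\hat L=O_p(n^{-\rho(s,a_s)+\epsilon})$ for every fixed $g\in\mathcal C^s$.*

*When $a\le r_s/4$, the exponent is $\rho(s,a_s)=r_s^2/r_3$.*

Together with Proposition 2.1, this locates the smoothness needed in our model. The optimal exponent at each fixed function survives a reduction from four derivatives to three. No rate-correct comparison selector retains it below three.

The selectors in both upper bounds use $2d$ comparisons, whose kernels have Fourier transforms that decay almost as slowly as square integrability allows. The same kernels give a remedy if we leave the class (3) and weight the criterion. Weighted criteria were also considered by Bauer & Reiß (2008) in their average-case analysis.

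**Theorem 2.3.** *For each $\epsilon>0$ there are a comparison criterion $C$ and a number $\tau\in(0,d+2)$ with the following property. If $\hat h$ minimizes $|h|^\tau C(h)$ over $H_n$, to within $1/n$, then for every $1<s\le3$,*

$$\sup_{g\in\mathcal G_s}P_g\big(L(\hat h)>n^{-r_s+\epsilon}\big)\to0.$$

## 3. Numerical Comparison of the Exponents

Table 1 evaluates the exponents in the limit $a\downarrow0$. The entries come from the formulas, not from simulation. The case $d=4$ is the dimension of HLPY's application.

**Table 1.** Worst-case exponents of squared gradient error. Larger is better.

| $d$ | $s$ | Bandwidth tuned to $s$ | Bandwidth $n^{-1/(d+6)}$ | Best rate-correct comparison, fixed $g$ | Best comparison, uniform in $g$ |
|---|---|---|---|---|---|
| 1 | 2 | 0.400 | 0.286 | 0.280 | 0.160 |
| 1 | 4 | 0.571 | 0.571 | 0.571 | 0.444 |
| 2 | 2 | 0.333 | 0.250 | 0.222 | 0.111 |
| 2 | 4 | 0.500 | 0.500 | 0.500 | 0.360 |
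| 4 | 2 | 0.250 | 0.200 | 0.156 | 0.063 |
| 4 | 4 | 0.400 | 0.400 | 0.400 | 0.250 |

For $s<3$, the data-free bandwidth $n^{-1/(d+6)}$ has exponent $2(s-1)/(d+6)$. Direct calculation gives

$$\frac{2(s-1)}{d+6}-\frac{r_s^2}{r_3}=\frac{(s-1)(3-s)(d^2+4d+12-8s)}{(d+6)(2s+d)^2}.$$

This is positive for all $1<s<3$ when $d\ge2$, and for $1<s<17/8$ when $d=1$. In these cases, provided $a\le r_s/4$, every rate-correct comparison selector is worse at $g^*$ than the data-free bandwidth by a power of $n$, along a subsequence.

## 4. Concluding Remarks

Changing the comparison estimator can correct the constant in a selected bandwidth, as the journal version of GBCV does. Within the class (3), it cannot make the rate uniform over a $\mathcal C^4$ ball when the search range is wide. Nor can it make a rate-correct selector adapt to fewer than three derivatives.

The lower bounds carry over to any model that contains ours. The upper bounds are proved only in our model, and the kernels behind them are meant to show sharpness rather than for applied use. We have not treated kernels of unbounded support, rules that choose a local minimum, or the sharpness of Theorem 2.1(i) for $s>4$.

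## References

Bakushinskii, A. B. (1984), 'Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion', *USSR Computational Mathematics and Mathematical Physics* 24, 181–182.

Bauer, F. & Reiß, M. (2008), 'Regularization independent of the noise level: an analysis of quasi-optimality', *Inverse Problems* 24, 055009.

Devroye, L. (1989), 'The double kernel method in density estimation', *Annales de l'Institut Henri Poincaré B* 25, 533–580.

Fan, J. & Gijbels, I. (1995), 'Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation', *Journal of the Royal Statistical Society B* 57, 371–394.

Goldenshluger, A. & Lepski, O. (2011), 'Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality', *Annals of Statistics* 39, 1608–1632.

Henderson, D. J., Li, Q., Parmeter, C. F. & Yao, S. (n.d.), 'Gradient based smoothing parameter selection for nonparametric regression estimation', working paper.

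Henderson, D. J., Li, Q., Parmeter, C. F. & Yao, S. (2015), 'Gradient-based smoothing parameter selection for nonparametric regression estimation', *Journal of Econometrics* 184, 233–241.

Kindermann, S. & Neubauer, A. (2008), 'On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization', *Inverse Problems and Imaging* 2, 291–299.

Kindermann, S. & Raik, K. (2018), 'Heuristic parameter choice rules for Tikhonov regularisation with weakly bounded noise', arXiv:1809.06108.

Müller, H.-G., Stadtmüller, U. & Schmitt, T. (1987), 'Bandwidth choice and confidence intervals for derivatives of noisy data', *Biometrika* 74, 743–749.

Neubauer, A. (2008), 'The convergence of a new heuristic parameter selection criterion for general regularization methods', *Inverse Problems* 24, 055005.

Rice, J. A. (1986), 'Bandwidth choice for differentiation', *Journal of Multivariate Analysis* 19, 251–264.

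Rudin, W. (1959), 'Some theorems on Fourier coefficients', *Proceedings of the American Mathematical Society* 10, 855–859.

Ruppert, D. (1997), 'Empirical-bias bandwidths for local polynomial nonparametric regression and density estimation', *Journal of the American Statistical Association* 92, 1049–1062.

Stein, E. M. (1993), *Harmonic Analysis*, Princeton University Press.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics* 10, 1040–1053.

Wainger, S. (1965), 'Special trigonometric series in $k$ dimensions', *Memoirs of the American Mathematical Society* 59.

## Appendix A. Proofs of the Main Results

We collect notation and preliminary facts first.

1. The symbols $\lesssim$ and $\asymp$ hide constants. We write $X\preceq Y$ if, for some constant $K$, $X\le Y(\log n)^K$ with probability tending to one, uniformly over the functions $g$ under discussion. The vector of ones is $\mathbf 1$.

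2. We put $\mathcal FD(\xi)=\int D(v)e^{2\pi\mathrm i\xi\cdot v}dv$. A periodic $g$ has Fourier coefficients $g_k$, $k\in\mathbb Z^d$, and we set $\nu_k=\|k\|^2|g_k|^2$. We write $|h|_g$ for the largest $h_t$ among the coordinates on which $g$ depends, with $|h|_g=0$ for constant $g$. Then $\|hk\|\le|h|_g\|k\|$ whenever $g_k\ne0$.

3. The variance term is $V(h)=(n\Pi h)^{-1}\sum_th_t^{-2}$. For every $t$,
$$V(h)\ge n^{-1}h_t^{-3}|h|^{1-d}\ge n^{-1}|h|^{-d-2}.\tag{A.1}$$

4. Let $W_t$ be $W$ with its $t$th factor replaced by the even density $\mu_2^{-1}\int_{v_t}^\infty zw(z)\,dz$, so that $v_tW/\mu_2=-\partial_tW_t$. The squared biases in the criterion and in the loss are
$$B_g(h)=\sum_{l,t}h_t^{-2}\int_{[0,1]^d}\Big(\int D_{lt}(v)g(x+hv)\,dv\Big)^2dx,$$
$$E_g(h)=\sum_t\int_{[0,1]^d}\Big(\int W_t(v)\,\partial_tg(x+hv)\,dv-\partial_tg(x)\Big)^2dx.$$

5. Since $W_t$ is an even, compactly supported density, $1-\mathcal FW_t(\xi)\asymp\min\{\|\xi\|^2,1\}$. Hence, for periodic $g$,
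$$B_g(h)=\sum_k|g_k|^2\sum_{l,t}h_t^{-2}|\mathcal FD_{lt}(hk)|^2,\qquad E_g(h)\asymp\sum_k\nu_k\min\{\|hk\|^4,1\}.\tag{A.2}$$
In particular $E_g(\lambda h)\asymp E_g(h)$. Lemma B.1 and $V\ge1/n$ then give, for a comparison selector,
$$(B_g+V)(\hat h)\preceq\inf_{H_n}(B_g+V),\qquad (E_g+V)(\hat h)\preceq\hat L\preceq(E_g+V)(\hat h).\tag{A.3}$$
The first relation does not need periodicity.

6. A criterion is *blind* to coordinate $t'$ if every $\mathcal FD_{lt}$ vanishes on the $t'$th axis. In that case $B_g\equiv0$ for periodic functions of $x_{t'}$ alone. Comparing $\hat h$ with $n^{-a}\mathbf 1$ in (A.3), and using (A.1), shows that
$$B_g\equiv0\quad\Longrightarrow\quad \hat h_t\succeq n^{-a}\ \text{ for every }t.\tag{A.4}$$

7. The Rudin–Shapiro signs $\varepsilon_k=\pm1$ satisfy $|\sum_{0\le k<2^j}\varepsilon_ke^{\mathrm ikz}|\le2^{(j+1)/2}$ for all real $z$ (Rudin 1959). Define
$$\psi_j(x)=2^{-jd/2}\,\mathrm{Re}\prod_{t=1}^d\ \sum_{0\le k<2^j}\varepsilon_ke^{2\pi\mathrm i(2^j+k)x_t},\qquad g_J=\sum_{j\in J}j^{-2}2^{-js}\psi_j.$$
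The Fourier coefficients of $\psi_j$ have modulus $2^{-jd/2-1}$ on $\pm[2^j,2^{j+1})^d$ and vanish elsewhere. Also $\|\psi_j\|_\infty\le2^{d/2}$, so Bernstein's inequality for trigonometric polynomials gives $\|\psi_j\|_{\mathcal C^s}\lesssim2^{js}$. Thus $\|g_J\|_{\mathcal C^s}$ is bounded over all sets $J$ of positive integers.

**Proof of Theorem 2.1(i).** Put

$$\alpha=\frac{r_s+(d+2)a}{2s+d}.\tag{A.5}$$

Then $a<\alpha<1/(2s+d)$ and $\rho(s,a)=2(s-1)\alpha$. Fix $\eta>0$ such that $\alpha+\eta<1/(2s+d)$ and $2(s-1)\eta<\epsilon$. Let $j_0=\lceil(\alpha+\eta)\log_2n\rceil$ and $\omega=2^{j_0}$. It suffices to find $g\in\mathcal G_s$ for which $\hat L\succeq\omega^{-2(s-1)}$.

If the criterion is blind to coordinate $t$, take $g=c\,\omega^{-s}\cos(2\pi\omega x_t)$ with $c>0$ small. By (A.4), $\omega\hat h_t\ge1$ with probability tending to one. The bound follows from (A.2) and (A.3).

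Otherwise take $g=cg_J$ with $J=\{j:j\ge j_0\}$ and $c>0$ small. For $b=n^{-a}$,

$$\omega^{-2s-d}b^{-d-2}\le n^{-r_s-(2s+d)\eta}.$$

Lemma A.1 below, with $G=0$, gives the bound. ∎

**Proof of Theorem 2.2(i).** Let $j_m=(m!)^2$, let $J^*$ be the set of integers in $\bigcup_{m\ge1}[j_m,mj_m]$, and put $g^*=g_{J^*}$. Consider $g=G_0+cg^*$.

Define $\alpha$ by (A.5) with $a_s$ in place of $a$. Since $a_s<1/(2s+d)$, we again have $a_s<\alpha<1/(2s+d)$. Choose $\eta$ as before and set

$$\omega=2^{j_m},\qquad n=\lfloor\omega^{1/(\alpha+\eta)}\rfloor,\qquad b=n^{-a_s-\eta}.$$

Then $b\mathbf 1\in H_n$. For large $m$, the set $J=\{j\in J^*:j\ge j_m\}$ contains every integer in $[j_m,\log_2n]$.

Write $g=G+cg_J$. Since $(m-1)j_{m-1}\le j_m/m$, the function $G$ is a uniformly bounded trigonometric polynomial whose frequencies satisfy $\|k\|\lesssim\omega^{1/m}=n^{o(1)}$. By Lemma A.2, the criterion is blind to no coordinate and $|\mathcal FD_{lt}(\xi)|\lesssim\|\xi\|^3$. Therefore

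$$B_G(b\mathbf 1)\lesssim b^4\sum_k\|k\|^6|G_k|^2\le n^{-r_s-4\eta+o(1)},$$

where we used $4a_s\ge r_s$. Moreover,

$$\omega^{-2s-d}b^{-d-2}\le n^{-(2s+d)(\alpha+\eta)+(d+2)(a_s+\eta)}=n^{-r_s-2(s-1)\eta}.$$

Lemma A.1 yields $\hat L\succeq\omega^{-2(s-1)}\asymp n^{-\rho(s,a_s)-2(s-1)\eta}$, as required. Finally, $\rho(s,r_s/4)=r_s^2(d+6)/4=r_s^2/r_3$. ∎

**Proof of Theorems 2.1(ii), 2.2(ii) and 2.3.** Fix $0<\theta<\min\{\epsilon,1\}$ and put $p=d+2+\theta$. Take $\kappa=3$ if $s\le3$, and $\kappa=4$ if $3<s\le4$. Lemma B.2 provides a criterion with

$$B_g(h)\asymp\sum_k\nu_k\min\{\|hk\|^{2\kappa-2},\|hk\|^{-p}\}.\tag{A.6}$$

For $g$ bounded in $\mathcal C^s$, Jackson's theorem gives $\sum_{\|k\|>\omega}|g_k|^2\lesssim\omega^{-2s}$. Summing over dyadic shells gives $\sum_{\|k\|>\omega}\nu_k\lesssim\omega^{-2(s-1)}$ and $\sum_k\nu_k\lesssim1$. For $b=n^{-1/(2s+d)}$ we have $b\mathbf 1\in H_n$, and a second dyadic sum, using $s\le\kappa$, gives

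$$(B_g+V)(b\mathbf 1)\preceq n^{-r_s}.\tag{A.7}$$

Let $\gamma=(B_g+V)(\hat h)$, and let $\omega\ge1$. We split the sum for $E_g(\hat h)$ in (A.2) into three parts.

- Frequencies with $\|\hat hk\|\le1$ contribute $O(\gamma)$ if $\kappa=3$. If $\kappa=4$ they contribute $O(\gamma^{2/3})$, by Hölder's inequality.
- Frequencies with $\|\hat hk\|>1$ and $\|k\|\le\omega$ contribute $O(\gamma(|\hat h|_g\,\omega)^p)$, by (A.6).
- The remaining frequencies contribute $O(\omega^{-2(s-1)})$.

By Lemma B.1, any choice of $\hat h\in H_n$ therefore satisfies

$$\hat L\preceq\gamma+\gamma^{2/(\kappa-1)}+\gamma\,(|\hat h|_g\,\omega)^p+\omega^{-2(s-1)}.\tag{A.8}$$

*Theorem 2.1(ii).* By (A.3) and (A.7), $\gamma\preceq n^{-r_s}$. Take $\omega=n^\alpha$ with $\alpha$ from (A.5). The last term of (A.8) equals $n^{-\rho(s,a)}$. Since $|\hat h|_g\le n^{-a}$, the third term is

$$\preceq n^{-r_s+(\alpha-a)p}=n^{-\rho(s,a)+(\alpha-a)\theta}\le n^{-\rho(s,a)+\theta}.$$

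The first two terms are $\preceq n^{-r_s}$ if $\kappa=3$, and $\preceq n^{-2r_s/3}$ if $\kappa=4$. This proves the claim.

*Theorem 2.2(ii).* Here $\kappa=3$ and $g$ is fixed. As in Kindermann & Neubauer (2008), we use the fixed signal to cap the selected parameter. For each coordinate $t$ on which $g$ depends, choose $k$ with $k_t\ne0$ and $g_k\ne0$. These finitely many terms of (A.6) give $B_g(h)\gtrsim|h|_g^4$ for small $|h|$. Thus $|\hat h|_g\preceq n^{-a_s}$, and the preceding argument applies with $a_s$ in place of $a$.

If $g$ is a trigonometric polynomial, then $B_g\asymp E_g$ on $H_n$ for large $n$. Hence $\hat L\preceq\gamma\preceq n^{-r_3}$, and the selector is rate-correct.

*Theorem 2.3.* Take $\kappa=3$ and $\tau=d+2-\theta$. Lemma B.1 and (A.7) give

$$|\hat h|^\tau\gamma\preceq b^\tau n^{-r_s}=n^{-1}b^{-\theta}.$$

By (A.1), the left side is at least $n^{-1}|\hat h|^{-\theta}$. Hence $|\hat h|\succeq b$, and so $\gamma\preceq n^{-r_s}$. Now take $\omega=1/b$ in (A.8). Since $|\hat h|_g^p\le|\hat h|^\tau$, the third term is

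$$\preceq n^{-1}b^{-\theta-p}=n^{-r_s}b^{-2\theta}\le n^{-r_s+\theta}.$$

The other terms are $\preceq n^{-r_s}$. ∎

**Proof of Proposition 2.1.** (i) We claim that both criteria satisfy $|\mathcal FD_t(\xi)|\lesssim\|\xi\|^3$ everywhere and $|\mathcal FD_t(\xi)|\gtrsim|\xi_t|^3$ near zero.

For (4), the moments of $\Delta$ of orders $0,1,2$ vanish and its third moment is $\mu_4/\mu_2-3\mu_2\ne0$. The claim follows.

For the local-cubic criterion, $D_t$ is odd in $v_t$ and its moments up to order two vanish. Its third moments are those of $v_tW/\mu_2$. Hence $\mathcal FD_t(\xi)/\xi_t$ is entire, with leading term proportional to the positive definite form

$$(\mu_4/\mu_2)\xi_t^2+3\mu_2\sum_{t'\ne t}\xi_{t'}^2.$$

The claim follows again.

For fixed $g\in\mathcal C^3$ we have $\sum_k\|k\|^6|g_k|^2<\infty$. So $E_g(h)\lesssim|h|_g^4\lesssim B_g(h)$ for small $|h|$, and $B_g(b\mathbf 1)\lesssim b^4$. Apply (A.3) with $b=n^{-1/(d+6)}$.

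(ii) The function $g$ is quadratic in each coordinate, and $\Delta$ annihilates quadratics. Hence $B_g\equiv0$, and (A.4) gives the claim about $\hat h$. The $t$th bias in $E_g$ is

$$2x_t\Big\{\prod_{t'\ne t}(x_{t'}^2+\mu_2h_{t'}^2)-\prod_{t'\ne t}x_{t'}^2\Big\},$$

so $E_g(h)\asymp|h|^4$ when $d\ge2$. Lemma B.1 and (A.1) give both claims about the loss. ∎

**Lemma A.1.** *Suppose that the criterion is blind to no coordinate. Let $\omega=2^{j_0}\to\infty$ with $\omega^{2s+d}\le n$, and fix $c\ne0$. Let $g=G+cg_J$ be bounded in $\mathcal C^s$, where $G$ has only frequencies $\|k\|<\omega$, and $J\subset[j_0,\infty)$ contains every integer in $[j_0,\log_2n]$. Suppose that for some fixed $\eta'>0$ and some $b$ with $b\mathbf 1\in H_n$,*

$$B_G(b\mathbf 1)+\omega^{-2s-d}b^{-d-2}\lesssim n^{-r_s-\eta'}.$$

*Then $\hat L\succeq\omega^{-2(s-1)}$.*

**Proof of Lemma A.1.** *Step 1: the criterion is small at $b\mathbf 1$.* For small $b$, the function $b^{-d}D_{lt}(\cdot/b)$ is supported within one period. Parseval's identity gives

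$$\sum_k|\mathcal FD_{lt}(bk)|^2=b^{-d}\|D_{lt}\|_2^2.$$

Every squared Fourier coefficient of $g_J$ is at most $\omega^{-2s-d}$, and the spectra of $G$ and $g_J$ are disjoint. Since $n^{-1}\le\omega^{-2s-d}$, (A.2) yields

$$(B_g+V)(b\mathbf 1)\lesssim B_G(b\mathbf 1)+\omega^{-2s-d}b^{-d-2}\lesssim n^{-r_s-\eta'}.$$

*Step 2: the criterion is large when $|h|\le1/\omega$.* On the compact set of $\zeta\in[0,2]^d$ with $\max_t\zeta_t\ge1$, define the continuous function

$$F(\zeta)=\sum_{l,t}\int_{[1,2]^d}|\mathcal FD_{lt}(\zeta z)|^2dz.$$

If $F(\zeta)=0$, each entire function $z\mapsto\mathcal FD_{lt}(\zeta z)$ vanishes identically. Restricting $z$ to an axis $t'$ with $\zeta_{t'}\ge1$ would show that the criterion is blind to $t'$. Hence $\inf F>0$.

Given $h\in H_n$ with $|h|\le1/\omega$, choose $j$ such that $1\le2^j|h|<2$. For large $n$ we have $j_0\le j\le\log_2n$, so $j\in J$. The Riemann sum

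$$2^{-jd}\sum_{k\in[2^j,2^{j+1})^d}\ \sum_{l,t}|\mathcal FD_{lt}(hk)|^2$$

equals $F(2^jh)+O(2^{-j})$, uniformly in $h$. Keeping only these frequencies in (A.2), and using $h_t\le|h|$, we get

$$B_g(h)\gtrsim j^{-4}2^{-2js}|h|^{-2}\asymp j^{-4}|h|^{2s-2}.$$

By (A.1), uniformly over such $h$,

$$(B_g+V)(h)\succeq|h|^{2s-2}+n^{-1}|h|^{-d-2}\ge n^{-r_s}.$$

*Step 3: the loss.* Steps 1 and 2 and (A.3) imply $|\hat h|>1/\omega$ with probability tending to one. Every frequency $k$ of $\psi_{j_0}$ has $|k_t|\ge\omega$ for all $t$, so $\|\hat hk\|\ge1$. By (A.2), $E_g(\hat h)\gtrsim j_0^{-4}\omega^{2-2s}$. Now apply (A.3). ∎

**Lemma A.2.** *The criterion of a rate-correct comparison selector is blind to no coordinate, and $|\mathcal FD_{lt}(\xi)|\lesssim\|\xi\|^3$ for all $l$, $t$ and $\xi$.*

**Proof of Lemma A.2.** If the criterion were blind to $t$, then at $g=\cos(2\pi x_t)$, relations (A.2)–(A.4) would give $\hat L\succeq n^{-4a}$. This contradicts rate-correctness, because $4a<r_3$.

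The consistency conditions make the moments of each $D_{lt}$ of orders zero and one vanish. It remains to show that the second moments vanish. Suppose that some $\mathcal FD_{lt}(\xi)=Q(\xi)+O(\|\xi\|^3)$ with $Q$ a nonzero quadratic form. Take

$$g(x)=\sum_{k\in\{1,2,3\}^d}\cos(2\pi k\cdot x).$$

Then $E_g(h)\asymp|h|^4$, so rate-correctness gives $|\hat h|^4+V(\hat h)\le n^{-r_3+o_p(1)}$. By (A.1), every coordinate of $\hat h$ is $n^{-1/(d+6)+o_p(1)}$.

A quadratic form that vanishes on $\{1,2,3\}^d$ is zero. Equivalence of norms, applied to the form $k\mapsto Q(hk)$, therefore gives

$$\sum_{k\in\{1,2,3\}^d}|Q(hk)|^2\gtrsim\min_th_t^4.$$

The squared Taylor remainder is $O(|h|^6)$, which is negligible at $\hat h$. Hence $B_g(\hat h)\ge n^{-2/(d+6)+o_p(1)}$.

On the other hand, every $\mathcal FD_{lt}(\xi)$ is $O(\|\xi\|^2)$. So $B_g+V\lesssim n^{-2/(d+4)}$ at the point $n^{-1/(d+4)}\mathbf 1\in H_n$. This contradicts (A.3). ∎

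## Appendix B. Two Technical Lemmas

**Lemma B.1.** *Fix $\lambda>0$. With probability tending to one, both ratios*

$$\frac{C(h)}{B_g(h)+V(h)}\qquad\text{and}\qquad\frac{L(\lambda h)}{E_g(\lambda h)+V(h)}$$

*lie in $[(\log n)^{-2},(\log n)^2]$ for all $h\in H_n$. The convergence is uniform over $g$ in any bounded subset of $C^1([-1,2]^d)$.*

**Proof of Lemma B.1.** Let $h$ range over $H_n$ for the criterion and over $\lambda H_n$ for the loss. Put $e_h=(n\Pi h)^{-1}$ and $M_i=M(x_i)$. Assumption 2.3 gives $n^{ad-1}\lesssim e_h\lesssim n^{-c}$ for some $c>0$.

After stacking windows, both $C$ and $L$ are finite sums of terms $h_t^{-2}F_h^2$, where

$$F_h^2=\frac1n\sum_iM_iZ_i^2,\qquad Z_i=\sum_{j\ne i}\Gamma_{ij}y_j-\phi_h(x_i),\qquad \Gamma_{ij}=e_h\Psi(S_i)^TA(v_{ji}).$$

Here $\Psi$ is Lipschitz near $\bar S$, the kernel $D=f\,\Psi(\bar S)^TA$ is nonzero, and $\phi_h$ is either $0$ or $h_t\partial_tg$. Define

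$$z_h(x)=\int D(v)g(x+hv)\,dv-\phi_h(x),\qquad I_h=\int_{[0,1]^d}z_h^2.$$

The terms $h_t^{-2}I_h$ add up to $B_g$ for the criterion. After an integration by parts, they add up to $E_g$ for the loss. So it suffices to show that $F_h^2$ is within a factor $O(\log n)$ of $I_h+e_h$.

*Step 1: the design.* Let $U$ be a window and $\varphi\in\{1,g\}$. With probability $1-O(n^{-1})$, uniformly in $h$ and $x\in[-\frac12,\frac32]^d$,

$$e_h\sum_jU\Big(\frac{x_j-x}h\Big)\varphi(x_j)=f\int U(v)\varphi(x+hv)\,dv+O\big(\sqrt{e_h\log n}\big).\tag{B.1}$$

Indeed, the summands are $O(e_h)$ and their total variance is $O(e_h)$. Bernstein's inequality therefore proves (B.1) on any grid of $(x,h)$ of polynomial size.

Take the mesh to be a sufficiently high power of $1/n$. Moving to the nearest grid point then changes $U((x_j-x)/h)$ by $O(1/n)$, unless $x_j$ lies in a shell of probability $O(1/n)$ around the cube boundaries attached to that grid point. With probability $1-O(n^{-1})$, every such shell contains $O(\log n)$ observations. The sum and its expectation thus change by $O(e_h\log n)$, which proves (B.1).

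Apply (B.1) to the entries of $A$ and $AA^T$, and to the indicator of a cube containing their supports. Omitting one observation costs $O(e_h)$. Uniformly over $h$ and over $i$ with $M_i=1$, we obtain

$$\bar Z_i:=E(Z_i\mid x_1,\dots,x_n)=z_h(x_i)+O\big(\sqrt{e_h\log n}\big),\qquad \sum_{j\ne i}\Gamma_{ij}^2\asymp e_h.$$

The matrix $(M_i\Gamma_{ij})$, with zero diagonal, also has bounded absolute row and column sums. Its operator norm is therefore bounded.

The function $z_h$ is uniformly bounded and uniformly Lipschitz in $h$. Another application of Bernstein's inequality on a grid gives, with probability $1-O(n^{-1})$ and for all $h$,

$$\tfrac12fI_h-O\Big(\frac{\log n}n\Big)\le\frac1n\sum_iM_iz_h(x_i)^2\le2fI_h+O\Big(\frac{\log n}n\Big),$$

as well as $\sum_iM_i\asymp n$. Let

$$\Sigma_h^2=E(F_h^2\mid x_1,\dots,x_n)=\frac1n\sum_iM_i\Big(\bar Z_i^2+\sum_{j\ne i}\Gamma_{ij}^2\Big).$$

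The bounds above show that

$$e_h\lesssim\Sigma_h^2\lesssim I_h+e_h\log n,\qquad I_h\lesssim\Sigma_h^2+e_h\log n.$$

Thus $\Sigma_h^2$ is within a factor $O(\log n)$ of $I_h+e_h$.

*Step 2: the errors.* Condition on a design satisfying Step 1. As a function of $(u_1,\dots,u_n)$, $F_h$ has Lipschitz constant $O(n^{-1/2})$. Its variance is therefore $O(1/n)=o(\Sigma_h^2)$, and its mean is $\Sigma_h(1+o(1))$. Gaussian concentration gives

$$P\big(|F_h-\Sigma_h|>\Sigma_h/4\mid x_1,\dots,x_n\big)\le2\exp(-cn\Sigma_h^2)\le2\exp(-c'n^{ad}).\tag{B.2}$$

Consider the hyperplanes $h_t=|x_{jt}-x_{it}|/R$, where $R$ runs over the half-widths of the cubes in $A$. They divide the range of $h$ into polynomially many boxes, counting lower-dimensional ones. Within each box all cube indicators are constant, so $M_i\Gamma_{ij}$ is Hölder in $h$ with a constant polynomial in $n$.

Hence there is a net of polynomial size that approximates both $F_h$ and $\Sigma_h$ to within $1/n$, on the event $\max_j|u_j|\le n$. A union bound using (B.2) shows that $\Sigma_h/2\le F_h\le2\Sigma_h$ for all $h$, with probability tending to one. All constants depend on $g$ only through its $C^1$ norm. ∎

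The last lemma builds the criteria used in the upper bounds. It relies on oscillating multipliers of the kind studied by Wainger (1965).

**Lemma B.2.** *For $\kappa\in\{3,4\}$ and $0<\theta<1$, there is a comparison criterion with $N\le2d$ that satisfies (A.6) with $p=d+2+\theta$.*

**Proof of Lemma B.2.** Put $\sigma=\kappa+(d+\theta)/2$ and $q=1-\theta/(2d)$. Let $\varrho$ be a smooth positive function equal to $\|\xi\|$ for $\|\xi\|\ge1$. Define a complex function $R_0$ by

$$\mathcal FR_0=\varrho^{-\sigma}\exp(\mathrm i\varrho^q).$$

We use the following stationary phase bound (Stein 1993, Chapter VIII, §3). If $\chi$ is smooth with compact support, and the smooth real function $\phi$ has nonsingular Hessian on that support, then

$$\sup_y\Big|\int\chi(z)e^{\mathrm i(\Lambda\phi(z)+y\cdot z)}dz\Big|\lesssim\Lambda^{-d/2},\qquad\Lambda\ge1.$$

The Hessian of $\|z\|^q$ has radial eigenvalue $q(q-1)\|z\|^{q-2}$ and tangential eigenvalues $q\|z\|^{q-2}$. It is therefore nonsingular away from zero.

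Let $R_j$, $j\ge1$, be the piece of $R_0$ at frequencies $\|\xi\|\asymp2^j$ in a smooth dyadic partition. Substituting $\xi=2^jz$ and taking $\Lambda=2^{jq}$ shows that each derivative of $R_j$ of order $m$ is uniformly bounded by a constant times

$$2^{j(m+d-\sigma-qd/2)}=2^{j(m-\kappa-\theta/4)}.$$

The low-frequency piece is smooth. Summing over $j$, and using this bound for $m\le\kappa+1$, shows that $R_0$ has Hölder continuous derivatives of order $\kappa$.

Derivatives of $\mathcal FR_0$ of order $m$ are $O(\varrho^{-\sigma-(1-q)m})$. By integration by parts, $R_0$ is smooth away from zero and all its derivatives decrease rapidly at infinity. Let $\chi_0$ be a smooth, compactly supported cutoff equal to one near zero. Then $(1-\chi_0(\cdot/T))R_0\to0$ in the Schwartz space as $T\to\infty$. For a large fixed $T$, the Fourier transform of this remainder is at most $\varrho^{-\sigma}/2$ in modulus. The compactly supported function $R=\chi_0(\cdot/T)R_0$ therefore satisfies

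$$|\mathcal FR(\xi)|\asymp(1+\|\xi\|)^{-\sigma}\quad\text{for all }\xi.$$

Index the comparisons by pairs $l=(t',U)$, with $1\le t'\le d$ and $U\in\{\mathrm{Re}\,R,\mathrm{Im}\,R\}$, discarding $U$ if it is zero. Put

$$D_{lt}=\partial_t\partial_{t'}^{\kappa-1}U,\qquad \tilde\beta^{(l)}_{-i,t}=\hat\beta_{-i,t}-\frac{\sum_{j\ne i}D_{lt}(v_{ji})y_j}{h_t\sum_{j\ne i}W(v_{ji})}.$$

Each $D_{lt}$ is a nonzero window whose moments below order $\kappa$ vanish. So the $\tilde\beta^{(l)}$ are kernel gradient estimators, and they define a comparison criterion with kernels $D_{lt}$. Since

$$\sum_U|\mathcal FU(\xi)|^2=\tfrac12\big(|\mathcal FR(\xi)|^2+|\mathcal FR(-\xi)|^2\big),$$

we obtain

$$\sum_{l,t}h_t^{-2}|\mathcal FD_{lt}(hk)|^2\asymp\|k\|^2\,\|hk\|^{2\kappa-2}(1+\|hk\|)^{-2\sigma}.$$

Finally, $2\sigma-2\kappa+2=p$, so (A.2) gives (A.6). ∎
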